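# LAG PLOTS OF SMOOTH MARKOV SEQUENCES AND SAMPLES OF INDEPENDENT PAIRS

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

Rosenblatt [13] showed that kernel estimates of the density of $X_t$, and of the joint density of $(X_t,X_{t+1})$, have the same limit law for a weakly dependent sequence as for independent observations. He attributed this to the local nature of the estimates. In the discussion of that paper Woodroofe asked about other functionals, among them the maximal deviation. The agreement has since been verified for many smoothing procedures [7, 12] and serial rank tests [4, 15], each by its own argument. Our aim is to prove the principle itself, for real Markov sequences with smooth transition densities.

Estimates of joint densities, transition densities and first order autoregressions are functions of the *lag plot*, the unordered set of pairs $(X_t,X_{t+1})$. Its law is singular with respect to that of independent pairs, since the ordinates reappear as abscissae. We show that a small change of the vertical scale removes the singularity.

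Let $W$ be a compact interval to which the sequence keeps returning. Assume that the transition density within $W$ and the density of entry into $W$ are bounded, bounded away from zero, and have three bounded derivatives in the point of arrival (condition $C$ of §3). Consider the first $n$ transitions that start in $W$. If $W$ is the whole state space, these are simply the first $n$ transitions. We prove the following.

1. There is a random increasing function $\psi_n$, within $O_P(n^{-1/2})$ of the identity, such that the pairs $(X_t,\psi_n(X_{t+1}))$ are contiguous to $n$ independent pairs. The abscissae and the ranks are unchanged. Thus every consistency theorem and every rate in probability for a rank statistic of independent pairs holds for the lag plot.
2. If a slowly growing number of these pairs is discarded at random, the contiguity is mutual. The likelihood ratio then depends asymptotically only on normalized averages of fixed functions. This accounts for the contrast noted in [13] between density estimates and the sample distribution function.
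3. A statistic keeps its limit law on the rescaled pairs if, under independence, it is insensitive to one observation and to perturbations of the density of order $n^{-1/2}$.
4. If in addition the sequence is stationary, has a positive transition density and satisfies Rosenblatt's condition $G_2$, these rates and limit laws also hold for the transitions from $W$ observed during a fixed time.

The closest earlier results are couplings. Neumann [10] matches a weakly dependent sample with an independent one apart from about $n^{1/2}\log n$ points. Neumann and Kreiss [11] match local polynomial estimates in autoregression and regression. These constructions control particular estimates, not arbitrary events. Grama and Neumann [5] prove asymptotic equivalence of autoregression with additive noise and regression. That compares attainable risks, but does not say how a given statistic behaves. Contiguity of shuffled data to independent data occurs in the broken sample problem [2, 8] and for permutation mixtures [6]. There the pairing is thrown away, whereas here it is kept.

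In §3 the likelihood ratio is written exactly in terms of an exponential factor and the event that a certain permutation is a single cycle. That event plays the part of the cofactor in Whittle's formula [17] for finite chains. It is studied in §4. The theorems are obtained in §§5 and 6.

## 2 REMARKS ON SAMPLES OF INDEPENDENT PAIRS

Let $\mathcal Z_n$ be an unordered sample of $n$ independent pairs with density $f(x,y)$. Random samples $\mathcal X_n$ are *contiguous* to $\mathcal Z_n$ if $P(\mathcal Z_n\in B_n)\to0$ implies $P(\mathcal X_n\in B_n)\to0$. All $o_P$ and $O_P$ statements then pass from $\mathcal Z_n$ to $\mathcal X_n$. Limit laws in general do not, and for them we need a definition.

Let $S_n$ be a symmetric function of $n$ pairs with values in a fixed Euclidean space. Call it *stable* if replacing one of the independent pairs by an independent copy changes it by $o_P(1)$. Call it *local, with limit $S$*, if it is stable and, for every bounded $g$ of mean zero, it converges in law to $S$ under independent sampling from $(1+n^{-1/2}g)f$.

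Write $G_ng$ for $n^{-1/2}$ times the sum of $g-Eg$ over the sample. Write $\Phi(G_n)$ for a function of $G_ng_1,\dots,G_ng_r$, where the $g_i$ are fixed and bounded. If $S_n$ is local, then for bounded continuous $\varphi$ and $\Phi$

$$E[\varphi(S_n)\Phi(G_n)]-E\varphi(S)\,E\Phi(G_n)\to0. \tag{1}$$

Indeed, the likelihood ratio of the perturbed sample is $\exp(G_ng-\frac12\operatorname{var}g)+o(1)$ in $L^1$. Any joint limit $(S,G)$ therefore satisfies $E[\varphi(S)e^{u\cdot G}]=E\varphi(S)Ee^{u\cdot G}$ for all $u$, so $S$ and $G$ are independent.

Relation (1) remains true if each pair is a function of a larger independent observation and the $g_i$ depend on the latter. A perturbation $g$ of the larger observation induces the perturbation $E(g\mid\text{pair})$ of the pair.

Throughout, $K$ denotes a constant that may change from line to line.

## 3 THE MARKOV SEQUENCE AND THE CHANGE OF SCALE

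Let $X_0,X_1,\dots$ be a real Markov sequence with transition density $p(y|x)$. Let $W$ be a compact interval that is visited again with probability one from every starting point. Denote the times of the visits by $t_0<t_1<\cdots$ and put $Y_j=X_{t_j}$. For $x\notin W$, let $q(y|x)$ be the density of the point at which the sequence started at $x$ first enters $W$.

**Condition $C$.** *For $y\in W$, the functions $p(y|x)$, $x\in W$, and $q(y|x)$, $x\notin W$, are bounded, are bounded away from zero, and have three bounded continuous derivatives in $y$. The bounds are uniform in $x$. The variable $Y_0$ has a bounded density.*

If $W$ is the whole state space, nothing is required of $q$. Otherwise the condition can be checked from the formula $q(y|x)=E_x\sum_{t<\tau}p(y|X_t)$, where $\tau$ is the entrance time. Here are two examples.

Suppose $X_{t+1}=m(X_t)+s(X_t)\epsilon_{t+1}$ is recurrent, with $m,s$ bounded on $W$ and $\inf s>0$. Let the noise have a smooth positive density $g$ with $|g^{(i)}|\le Kg$ for $i\le3$. Then $|\partial_y^iq|\le Kq$. Since $q(\cdot|x)$ is a probability density on $W$, all the bounds follow. This covers logistic, Student and Cauchy noise. It also covers smooth densities with logarithmic tails like those in Woodroofe's counterexample to $G_2$.

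For the Gaussian autoregression with coefficient $0<|\beta|<1$, the ratio

$$\max_{i\le3}\ \sup_{y\in W}|\partial_y^ip(y|x)|\Big/P_x(X_2\in W)$$

is bounded and tends to zero as $|x|\to\infty$. Also $E_x\sum_{t<\tau}1\{X_{t+2}\in W\}\le2$. This bounds $q$ and its derivatives. It also shows that, for large $R$, the entry into $W$ is made from $[-R,R]$ with probability at least $\frac12$, which gives the lower bound.

Under condition $C$ the $Y_j$ form a Markov sequence whose transition density is bounded above and below. Its invariant density $f$ on $W$ has bounds and smoothness of the same kind. From now on $\mathcal Z_n$ is drawn from

$$f(x,y)=f(x)p(y|x).$$

For a stationary sequence this is the density of $(X_0,X_1)$ given $X_0\in W$.

Let $V_1,V_2,\dots$ be independent with density $f$, and independent of the sequence. Let $\psi_n$ send the $j$th smallest of $Y_1,\dots,Y_n$ to the $j$th smallest of $V_1,\dots,V_n$. Let it be the identity outside the interior of $W$, and interpolate linearly. The lag plot and the rescaled lag plot are the unordered samples

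$$\mathcal X_n=\{(X_{t_j},X_{t_j+1})\}_{0\le j<n},\qquad \mathcal X_n^*=\{(X_{t_j},\psi_n(X_{t_j+1}))\}_{0\le j<n}. \tag{2}$$

In the proofs we measure points of $W$ by the distribution function of $f$. Then $W=[0,1]$ and $f=1$, and condition $C$ is preserved.

Put $z_j=X_{t_{j-1}+1}$ if this point is outside $W$, and $z_j=*$ otherwise. Put $A_j=(Y_{j-1},z_j)$ and call $e_j=(A_j,Y_j)$ the $j$th *step*. Let $\lambda$ be the law of $A_1$ when $Y_0$ is uniform. Let $c(\alpha,y)$ be the density of $Y_1$ given $A_1=\alpha$, and put $\ell=\log c$. For some $\delta\in(0,1)$,

$$\delta\le c\le\delta^{-1},\qquad|\partial_y^i\ell|\le K\ \ (i\le3),\qquad\int c(\alpha,y)\,dy=\int c(\alpha,y)\,\lambda(d\alpha)=1. \tag{3}$$

The stationary law of a step is $\nu=c(\alpha,y)\lambda(d\alpha)dy$.

A step $((x,z),y)$ determines the pair $(x,y)$ if $z=*$, and the pair $(x,z)$ otherwise. This map takes the rescaled steps $(A_j,\psi_n(Y_j))$ to $\mathcal X_n^*$, and independent steps with law $\nu$ to $\mathcal Z_n$. It is therefore enough to compare the rescaled steps with $n$ independent steps, whose law we call $Q$.

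An unordered sample of steps is described by three items:

- the values $A_{(i)}$, arranged by their first components $U_{(1)}<\dots<U_{(n)}$;
- the ordinates $V_{(1)}<\dots<V_{(n)}$;
- the permutation $\pi$ that pairs $A_{(i)}$ with $V_{(\pi i)}$.

For the Markov sequence we record also $w=Y_n$ and the rank $a$ of $Y_0$ among the $U$'s. Let $P$ be the joint law of the rescaled steps, $a$ and $w$.

The ordered values $Y_{(j)}$ of $Y_1,\dots,Y_n$ arise from the $U$'s by removing $U_{(a)}$ and inserting $w$. Let $b$ be the rank of $w$ among them. Let $\gamma_{ab}$ be the permutation that sends $b$ to $a$ and is increasing on the other points. The step with abscissa rank $i$ is followed by the step with abscissa rank $\gamma_{ab}\pi i$, except that the last step is sent to the first. Hence the data come from a trajectory exactly when $\gamma_{ab}\pi$ is an $n$-cycle, and the trajectory is then unique.

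Let $\rho_0$ be the density of $Y_0$. The trajectory has density $\rho_0(U_{(a)})\prod c(A_{(i)},Y_{(\pi i)})$, and the ordered $V$'s have density $n!$. The law $Q$ has density $n!\prod c(A_{(i)},V_{(\pi i)})$. So, with counting measure in $a$,

$$dP=e^{\Delta}\,dM,\qquad dM=\rho_0(U_{(a)})\,1\{\gamma_{ab}\pi\text{ is an }n\text{-cycle}\}\,dQ\,dw, \tag{4}$$

$$\Delta=\sum_i\{\ell(A_{(i)},Y_{(\pi i)})-\ell(A_{(i)},V_{(\pi i)})\}. \tag{5}$$

## 4 REMARKS ON RANDOM PERMUTATIONS

The first lemma rests on a formula of Boccara [3]. The derivation by characters is that of Stanley [16].

**Lemma 1.** *Let $\sigma$ be a uniform permutation of $m$ points, and let $\theta$ be a permutation moving exactly $d$ of them. Then*

$$\Pr(\sigma\text{ and }\theta\sigma\text{ are }m\text{-cycles})\le\frac{I(d)}m,\qquad I(d)=\int_0^1e^{-du(1-u)}\,du.$$

*Here $I(d)\le K/(1+d)$, and $dI(d)\to2$ as $d\to\infty$.*

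*Proof.* Let $\chi_i$ be the character of the $i$th exterior power of the standard representation. The indicator of the $m$-cycles is $m^{-1}\sum_i(-1)^i\chi_i$. By orthogonality the probability equals $m^{-2}\sum_i\chi_i(\theta)/\binom{m-1}i$. With $k$ running over the cycle lengths of $\theta$,

$$\sum_i\chi_i(\theta)x^i=\frac{\prod_k(1-(-x)^k)}{1+x},\qquad\binom{m-1}i^{-1}=m\int_0^1u^i(1-u)^{m-1-i}du.$$

So the probability is $m^{-1}\int_0^1\prod_k\{(1-u)^k-(-u)^k\}\,du$.

A factor with $k=1$ equals one. Every other factor has modulus at most $e^{-ku(1-u)}$. For even $k$ this follows from the bound $\max(u,1-u)^k$. For odd $k\ge3$ it follows from $(1-u)^k+u^k\le(1-3u(1-u))^{k/3}$. ∎

Now let $(w_{ij})$ be an $n\times n$ matrix with entries in $[\delta,\delta^{-1}]$. Let $\pi$ be a bijection from rows to columns, chosen with probability proportional to $\prod_iw_{i,\pi i}$. A sequence of such matrices is *balanced* if all row and column averages tend to one uniformly. Results related to the next lemma, and Poisson limits for short cycles, can be found in Mukherjee [9].

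**Lemma 2.** *Given any $s$ values of $\pi$, a further specified value has conditional probability at most $\delta^{-4}/(n-s)$. For a balanced sequence and fixed $r$,*

$$\Pr(\pi i_1=j_1,\dots,\pi i_r=j_r)=(1+o(1))\,n^{-r}\prod_sw_{i_sj_s}, \tag{6}$$

*uniformly over distinct rows and distinct columns.*

*Proof.* Take a submatrix with $n-s$ rows and $n-s+1$ columns. Let $m_j$ be its permanent after column $j$ is removed. Expanding $m_j$ along column $j'$ and $m_{j'}$ along column $j$ gives

$$\frac{m_j}{m_{j'}}=\frac{\sum_iw_{ij'}u_i}{\sum_iw_{ij}u_i}, \tag{7}$$

where $u_i$ is the permanent without columns $j,j'$ and row $i$. The ratio is at most $\delta^{-2}$. A conditional probability of $\pi i=j$ has the form $w_{ij}m_j/\sum_{j'}w_{ij'}m_{j'}$, so the first assertion follows.

Let $x_s$ be the largest value of $\log(m_j/m_{j'})$ over these submatrices and those of the transposed matrix. The oscillation of $\log u_i$ is at most $x_{s+1}$. Replace $u_i$ by $u_i^v$ on the right of (7) and take the logarithm. At $v=0$ the result is $o(1)$ for fixed $s$, by balance. Its derivative in $v$ is the difference of the means of $\log u_i$ under two probability vectors whose ratio is at least $\delta^4$. Hence

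$$x_s\le o(1)+(1-\delta^4)x_{s+1}.$$

The $x_s$ are bounded, so iteration gives $x_s\to0$ for each $s$. Successive conditioning now yields (6). ∎

For a bijection $\Gamma$ from columns to rows, let $C_\Gamma$ be the event that $\Gamma\pi$ is an $n$-cycle. Define the matrix $H_\Gamma$ by $H_\Gamma(i,\Gamma j)=(w_{ij}-\delta)/n$.

**Lemma 3.** *Let $d$ be the number of $j$ with $\Gamma j\ne\Gamma'j$.*

*(a) $\Pr(C_\Gamma\cap C_{\Gamma'})\le K/\{n(1+d)\}$, where $K$ depends only on $\delta$.*

*(b) Suppose the matrices are balanced and $\operatorname{tr}H_\Gamma^k\to\omega_k$ for each $k$. Then*

$$n\Pr(C_\Gamma)\to\kappa=\delta^{-1}\exp\Big(-\sum_k\omega_k/k\Big)>0.$$

*(c) Suppose in addition that $\Gamma'$ has the same limits $\omega_k$ and that $d/n\to1$. Then $\limsup n^2\Pr(C_\Gamma\cap C_{\Gamma'})\le2\kappa^2$.*

*Proof.* Given $\pi$, declare row $i$ and column $\pi i$ *free* with probability $\delta/w_{i,\pi i}\ge\delta^2$, independently for different $i$. Let $m$ be the number of free rows. The event $m=0$ has exponentially small probability and is ignored. Let $\mathcal H$ record the other rows and their images. Given $\mathcal H$, the restriction $\sigma$ of $\pi$ to the free rows is a uniform bijection onto the free columns.

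From a free column $j$ go to row $\Gamma j$, and apply $\Gamma\pi$ until a free row $\theta_\Gamma j$ is reached. This defines an $\mathcal H$-measurable bijection $\theta_\Gamma$. Call a cycle of $\Gamma\pi$ *bad* if it has no free row, and let $N_\Gamma\in\mathcal H$ be the event that there is no bad cycle. Then $C_\Gamma$ occurs exactly when $N_\Gamma$ occurs and $\theta_\Gamma\sigma$ is an $m$-cycle. Let $d'$ be the number of free $j$ with $\theta_\Gamma j\ne\theta_{\Gamma'}j$. By Lemma 1,

$$\Pr(C_\Gamma|\mathcal H)=\frac{1_{N_\Gamma}}m,\qquad\Pr(C_\Gamma\cap C_{\Gamma'}|\mathcal H)\le1_{N_\Gamma\cap N_{\Gamma'}}\frac{I(d')}m. \tag{8}$$

A column $j$ with $\Gamma j\ne\Gamma'j$ is counted in $d'$ if the rows $\pi^{-1}j,\Gamma j,\Gamma'j$ are all free. Each such triple meets at most six others, so at least $d/7$ of them are disjoint. Given $\pi$, therefore, $d'$ dominates a binomial $(\lceil d/7\rceil,\delta^6)$ variable, and $m$ dominates a binomial $(n,\delta^2)$ variable. It follows that $n/m$ and $(1+d)/(1+d')$ have bounded moments of every order. This proves (a), and supplies the uniform integrability needed below.

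In the balanced case, (6) with $r=1,2$ gives $m/n\to\delta$ in probability. By (6) again, distinct rows $i_1,\dots,i_k$ form a bad cycle with probability $(1+o(1))\prod_sH_\Gamma(i_s,i_{s+1})$, where $i_{k+1}=i_1$. The corresponding product formula holds for several disjoint cycles. By the method of factorial moments, the number of bad cycles of length at most $J$ is asymptotically Poisson with mean $\sum_{k\le J}\omega_k/k$.

By the first part of Lemma 2, the expected number of cycles of length $k$ is at most $\delta^{-4}n/\{k(n-k+1)\}\le\delta^{-4}$. So the expected number of bad ones is at most $\delta^{-4}(1-\delta^2)^k$. Hence $\sum\omega_k/k<\infty$ and $\Pr(N_\Gamma)\to\delta\kappa$. This proves (b).

For (c), consider the joint factorial moments of the numbers of bad cycles of length at most $J$ in $\Gamma\pi$ and $\Gamma'\pi$. A set of $r$ rows carries $O(1)$ configurations of cycles, each of probability $O(n^{-r})$. If a row $i$ lies on cycles of both kinds, the set contains both $\Gamma j$ and $\Gamma'j$ for $j=\pi i$. There are at most $(n-d)n^{r-1}+n^{r-1}=o(n^r)$ such sets. The two counts are therefore asymptotically independent, and $\Pr(N_\Gamma\cap N_{\Gamma'})\to\delta^2\kappa^2$.

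Finally, let $\Gamma j\ne\Gamma'j$. Reveal the rows $(\Gamma\pi)^s\Gamma j$ and $(\Gamma'\pi)^s\Gamma'j$, $0\le s\le J$, one at a time. By Lemma 2 they are all distinct with probability $1-O(J^2/n)$. In that case both lists contain a free row, except with probability at most $2(1-\delta^2)^J$. Thus

$$E(m-d')\le n-d+O(J^2)+2n(1-\delta^2)^J.$$

So $d'/n\to\delta$ in probability, and (c) follows from (8). ∎

## 5 ASYMPTOTIC BEHAVIOR OF THE LIKELIHOOD RATIO

We first compare $M$ with $Q$. For later use we allow a weight $\rho(w)$, where $\rho$ is a continuous probability density on $[0,1]$. After summing over $a$ and integrating over $w$, the measure $\rho(w)\,dM$ has the following density with respect to $Q$:

$$L=\sum_{a,b}s_{ab}\,1\{\gamma_{ab}\pi\text{ is an }n\text{-cycle}\}.$$

Here $s_{ab}$ is $\rho_0(U_{(a)})$ times the integral of $\rho$ over the $b$th of the $n$ intervals cut out by the $U$'s other than $U_{(a)}$.

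Under $Q$ the $U$'s are independent and uniform. Consequently

$$Es_{ab}^2\le Kn^{-2},\qquad n^{-1}\sum_{a,b}s_{ab}\to1,\qquad n^{-1}\sum_{a,b}(-1)^{a+b}s_{ab}\to0, \tag{9}$$

the limits being in probability. For the last relation, approximate $\rho$ by step functions and note that the alternating partial sums of uniform spacings tend to zero uniformly.

The variable $L$ need not converge to a constant, but it does after a little averaging.

**Lemma 4.** *Under $Q$, $\sup_nEL^2<\infty$. Let $\mathcal F$ be generated by the first $n-k$ of the $n$ independent steps, where $k=k(n)\to\infty$. Then $E(L|\mathcal F)\to\kappa$ in $L^1$, for a constant $\kappa>0$ that does not depend on $\rho$.*

*Proof.* Given the unordered sets of $A$'s and of $V$'s, $\pi$ has the law of §4 with $w_{ij}=c(A_{(i)},V_{(j)})$. For $j\ne a,b$ we have $\gamma_{ab}j-j=1\{j\ge a\}-1\{j\ge b\}$. Hence $\gamma_{ab}$ and $\gamma_{a'b'}$ differ in

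$$d\ge\tfrac12\min(|a-a'|+|b-b'|,\ |a-b|+|a'-b'|)-4$$

places. It follows that $\sum_{a,b,a',b'}(1+d)^{-1}\le Kn^3$. Lemma 3(a) and (9) give $EL^2\le K$.

Take the steps from one infinite sequence. By (3) and the strong law, the matrices are almost surely balanced. Suppose that

$$\sum_j|\Gamma j-j|=o(n^2). \tag{10}$$

Then the average of $|V_{(j)}-U_{(\Gamma j)}|$ tends to zero. Since $c$ is Lipschitz in $y$,

$$\operatorname{tr}H_\Gamma^r=n^{-r}\sum_{i_1,\dots,i_r}\prod_s\{c(A_{(i_s)},U_{(i_{s+1})})-\delta\}+o(1).$$

By the strong law for bounded V-statistics, this converges to a constant $\omega_r$ that does not depend on $\Gamma$. Let $\kappa$ be the corresponding constant of Lemma 3. The permutations $\gamma_{ab}$ satisfy (10) uniformly. So Lemma 3(b), (9) and the $L^2$ bound give $EL\to\kappa$.

For the conditional statement we may assume $k\le\log n$, since conditional expectation is a contraction. Complete the $n-k$ *common* steps by two independent groups of $k$ *new* steps. This gives two samples, with permutations $\pi,\pi'$ and variables $L,L'$. Let $\mathcal G$ be generated by the new steps and by the unordered sets of common $A$'s and common $V$'s. Given $\mathcal G$, the permutation $\pi_0$ of the common steps has the law of §4.

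Fix $a,b$. Start from the common ordinate of rank $j$ and follow $\gamma_{ab}$ through any new steps until a common abscissa is reached. Let $\Gamma j$ be its rank among the common abscissae. Then $\Gamma$ is a $\mathcal G$-measurable bijection, and $\Gamma\pi_0$ is a single cycle whenever $\gamma_{ab}\pi$ is.

Let $D(s)$ be the number of new ordinates below $s$ minus the number of new abscissae below $s$. With probability tending to one, the $j$th common order statistics are within $n^{-1/3}$ of $j/n$ for all $j$. Discard the $j$ for which $j/n$ is within $3n^{-1/3}$ of $0$, of $1$, or of a new coordinate. Discard also the $j$ whose rank in the full sample is $b$. Only $o(n)$ indices are lost, and for the others a count of ranks gives

$$|\Gamma j-j-D(j/n)|\le1.$$

In particular (10) holds. Define $\Gamma'$ and $D'$ in the same way from $a',b'$ and the second sample.

For $s$ in a compact subset of $(0,1)$, $D(s)-D'(s)$ is a sum of $2k$ independent bounded terms. Their variances are bounded below because $c\ge\delta$. So $\Pr(|D(s)-D'(s)|\le2)\to0$ uniformly there. Hence $\Gamma$ and $\Gamma'$ agree in $o_P(n)$ places, uniformly in $a,b,a',b'$. Applying Lemma 3(c) along almost surely convergent subsequences, we get

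$$\Pr(\gamma_{ab}\pi\text{ and }\gamma_{a'b'}\pi'\text{ are }n\text{-cycles}\mid\mathcal G)\le(2\kappa^2+o_P(1))\,n^{-2}$$

uniformly in $a,b,a',b'$.

This probability vanishes unless $(-1)^{a+b+a'+b'}=\operatorname{sgn}\pi\operatorname{sgn}\pi'$. The last product is $\mathcal G$-measurable, because $\operatorname{sgn}\pi/\operatorname{sgn}\pi_0$ depends only on the ranks of the new steps. By (9), the restriction removes asymptotically half of the total weight. Thus

$$E(LL'|\mathcal G)\le\kappa^2+o_P(1).$$

For a constant $R$ put $\bar L=E(L\wedge R|\mathcal F)$. Then

$$E\bar L^2=E(L\wedge R)(L'\wedge R)\le\kappa^2+o(1),\qquad E\bar L\ge\kappa-K/R-o(1).$$

So $\limsup E(\bar L-\kappa)^2\le K/R$. Since also $E|E(L|\mathcal F)-\bar L|\le K/R$, the lemma follows. ∎

We turn to the exponent (5).

**Lemma 5.** *There is a function $\Delta_0$ of the sample such that $|\Delta-\Delta_0|\le K$ for all $a,w$, and $E_Q|\Delta_0|\le K$.*

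*Proof.* Define $\Delta_0$ by replacing $Y_{(j)}$ with $U_{(j)}$ in (5). The first bound holds because $\sum_j|Y_{(j)}-U_{(j)}|\le1$.

Number the steps by the ranks of their ordinates. Given the ordinates, the $A_j$ are independent. By (3), $\xi_j=\partial_y\ell(A_j,V_{(j)})$ has conditional mean zero. With $D_j=U_{(j)}-V_{(j)}$,

$$\Delta_0=\sum\xi_jD_j+O\Big(\sum D_j^2\Big),\qquad\sum ED_j^2\le K.$$

Let $E_i$ integrate out $A_i$, and put $\nabla_i=1-E_i$. A change in one $A_i$ leaves $U_{(j)}$ between its two neighbors. Thus $|\nabla_iD_j|\le U_{(j+1)}-U_{(j-1)}$, where $U_{(0)}=0$ and $U_{(n+1)}=1$. This gives $|\sum\xi_j\nabla_jD_j|\le K$ and $E(\nabla_iD_j)^2\le Kn^{-2}$.

Put $\bar D_j=E_jD_j$. For $i\ne j$, the centering of $\xi_i$ and $\xi_j$ gives

$$E\,\xi_i\bar D_i\,\xi_j\bar D_j=E\,\xi_i\xi_j(\nabla_j\bar D_i)(\nabla_i\bar D_j)=O(n^{-2}).$$

Hence $E(\sum\xi_j\bar D_j)^2\le K$. ∎

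Under $P$, the symbol $G_ng$ will refer to the rescaled steps and $G_n^0g$ to the original steps. Both are centered by $\nu g$. Call a sequence $\Theta_n$ *coarse* if it is tight under $P$ and, for each $\epsilon>0$, there is a continuous $\Phi$ with

$$\limsup P(|\Theta_n-\Phi(G_n)|>\epsilon)\le\epsilon. \tag{11}$$

Polynomials in coarse sequences are coarse. So is any sequence that can be approximated by coarse ones in the sense of (11).

**Lemma 6.** *The sequence $\Delta$ is coarse, and so is $G_n^0g$ for every $g\in L^2(\nu)$.*

*Proof.* As $\rho_0$ is bounded, we may take the steps to be stationary. By (3), for $r\ge2$ the joint law of $(e_j)_{j\le0}$ and $(e_j)_{j\ge r}$ has density $1+O(\vartheta^r)$ with respect to the product of their laws, where $\vartheta<1$. In particular $E(G_n^0g)^2\le K\nu g^2$.

We use a theorem of Arcones and Yu [1]. For a stationary sequence that is absolutely regular at a geometric rate, the empirical process of a bounded measurable VC-subgraph class is asymptotically tight and equicontinuous in the $L^2$ metric. For bounded $\xi$ this applies to

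$$B_n^0(s)=G_n^01\{y\le s\},\qquad B_n(s)=G_n1\{y\le s\},\qquad C_n(s)=G_n^0(\xi1\{y\le s\}).$$

Here $B_n$ is just the empirical process of the $V$'s.

Put $d_j=\psi_n(Y_j)-Y_j$. Equality of ranks gives

$$n^{1/2}d_j=B_n^0(Y_j)-B_n(\psi_n(Y_j)). \tag{12}$$

Hence $\max|d_j|=O_P(n^{-1/2})$, and

$$\Delta=-\sum\partial_y\ell(e_j)d_j-\tfrac12\sum\partial_y^2\ell(e_j)d_j^2+o_P(1).$$

We first approximate both sums, in the sense of (11), by polynomials in finitely many of the tight variables $G_n^0g$ and $B_n(s)$. For the second sum, insert (12), approximate $B_n^0-B_n$ by a step function, and use the ergodic theorem.

For the first sum, let $\xi$ be any bounded function with $E_\nu(\xi|y)=0$. Let $R_j$ be the rank of $Y_j$, and put $v_i=V_{(i)}-i/(n+1)$, with $v_0=v_{n+1}=0$. Then

$$\sum_j\xi(e_j)d_j=\frac1{n+1}\sum_{i,j}u(e_i,e_j)+\sum_j\xi(e_j)v_{R_j}+o_P(1), \tag{13}$$

where $u(e,e')=\xi(e')(1\{y\le y'\}-y')$.

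The kernel $u$ is centered in each variable. Every square integrable kernel with this property satisfies

$$E\Big(\sum_{|i-j|\ge2}u(e_i,e_j)\Big)^2\le Kn^2\|u\|^2_{L^2(\nu\times\nu)}.$$

This is the argument of Yoshihara [18]. Order the four indices of a term, and let $r$ be the larger of the first and last gaps. The term is $O(\vartheta^r\|u\|^2)$, by the Schwarz inequality and, when $r\ge2$, by decoupling the isolated index. There are $O(n^2(r+1))$ terms for each $r$.

Now approximate $u$ in $L^2$ by finite sums of products of bounded centered functions. The terms with $|i-j|\le1$ contribute constants, by the ergodic theorem. This gives the required approximation of the double sum in (13).

For the other sum in (13), put $Y_{(0)}=0$. Summation by parts gives

$$\sum_j\xi(e_j)v_{R_j}=-n^{1/2}\sum_{i=0}^nC_n(Y_{(i)})(v_{i+1}-v_i).$$

The increments of $v$ are centered uniform spacings, independent of the steps. They satisfy $E\{\sum x_i(v_{i+1}-v_i)\}^2\le n^{-1}\max x_i^2$ for constants $x_i$. By equicontinuity, for large $J$ we may therefore replace $C_n(Y_{(i)})$ by $C_n(r/J)$ when $r/J\le i/(n+1)<(r+1)/J$, with a small error. The sum then telescopes. Since $n^{1/2}v_i=-B_n(V_{(i)})+o(1)$, the result is a polynomial of the required kind, up to $o_P(1)$. In particular, (13) is $O_P(1)$.

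It remains to show that $G_n^0g$ is coarse. By the variance bound, we may assume that $g$ and its first two derivatives in $y$ are bounded. Write $g=g_0+g_1(y)$, where $g_1'(y)=E_\nu(\partial_yg|y)$. Taylor's formula and (13) with $\xi=\partial_yg_0$ give $G_n^0g_0=G_ng_0+o_P(1)$. Also $\sum g_1(Y_j)=\sum g_1(Y_{j-1})+O(1)$, and the last sum involves only abscissae, which are not rescaled. ∎

We can now put the pieces together. By Lemmas 4 and 5, the measures $M$ have bounded mass, and $\sup_nM(\Delta<-R)\to0$ as $R\to\infty$. For any event $B$,

$$M(B)\le M(\Delta<-R)+e^RP(B). \tag{14}$$

So events of small $P$-probability have small $M$-measure, uniformly in $n$. In particular, the approximation (11) of $\Delta$ holds also in $M$-measure. Moreover

$$\int(e^\Delta-e^{\Delta\wedge R})\,dM\le P(\Delta>R).$$

It follows that for each $\epsilon>0$ there is a bounded continuous $\Phi$ with

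$$\limsup\int|dP-\Phi(G_n)\,dM|\le\epsilon. \tag{15}$$

If $B$ depends only on the rescaled steps, then (4) gives, with $\rho=1$,

$$P(B)\le P(\Delta>R)+e^R(EL^2)^{1/2}Q(B)^{1/2}.$$

Together with (12) and Lemmas 4 and 6, this proves our first theorem.

**Theorem 1.** *Under condition $C$, $\sup_y|\psi_n(y)-y|=O_P(n^{-1/2})$, and the rescaled lag plot $\mathcal X_n^*$ is contiguous to a sample $\mathcal Z_n$ of independent pairs with density $f(x)p(y|x)$.*

Now delete $k$ of the steps at random, where $k\to\infty$ and $k=o(n)$. Under $Q$ this changes $\Phi(G_n)$ by $o_P(1)$. By (15) and Lemma 4, the density of the remaining steps is within $\epsilon+o(1)$ of $\kappa\Phi(G_{n-k})$ in $L^1(Q)$.

Their density under $M$ tends to $\kappa>0$ in $L^1(Q)$. So (14) gives contiguity in the reverse direction.

To pass from steps to pairs, take the conditional expectation given the pairs. The variables $G_{n-k}(g_i-E(g_i|\text{pair}))$ are conditionally asymptotically normal, with a constant covariance matrix. So $\Phi$ is merely replaced by its convolution with a normal law. We have proved the following.

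**Theorem 2.** *Assume condition $C$. Remove $k$ pairs at random from $\mathcal X_n^*$, where $k\to\infty$ and $k=o(n)$. The remaining sample and $\mathcal Z_{n-k}$ are mutually contiguous. Let $\Lambda_n$ be the density of the former with respect to the latter. For every $\epsilon>0$ there are bounded functions $g_1,\dots,g_r$ of a pair and a bounded continuous $\Phi$ such that, under independence,*

$$\limsup E\,|\Lambda_n-\Phi(G_{n-k}g_1,\dots,G_{n-k}g_r)|\le\epsilon.$$

## 6 ASYMPTOTIC DISTRIBUTION OF LOCAL STATISTICS

Let $\Psi_n$ be a uniformly bounded stable function of the steps. If $k\to\infty$ slowly enough, then $E_Q|\Psi_n-E_Q(\Psi_n|\mathcal F)|\to0$. Lemma 4 therefore gives

$$E_QL\Psi_n-\kappa E_Q\Psi_n\to0. \tag{16}$$

Let $S_n$ be local with limit $S$, and let $\Theta_n$ be coarse. Let $\varphi$ and $\chi$ be bounded Lipschitz functions. By (11) and (15), $E_P[\rho(Y_n)\chi(\Theta_n)\varphi(S_n)]$ is approximated as closely as we wish by $E_Q[L\Phi(G_n)\varphi(S_n)]$. Here $\Phi$ is bounded and continuous and does not depend on $\varphi$. Apply (16), then (1), and compare with the case $\varphi=1$. We obtain

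$$E\big[\rho(Y_n)\chi(\Theta_n)\{\varphi(S_n(\mathcal X_n^*))-E\varphi(S)\}\big]\to0. \tag{17}$$

Since $Y_n$ has a bounded density, (17) extends to every integrable $\rho$. Taking $\rho=\chi=1$ gives the next result.

**Theorem 3.** *Under condition $C$, if $S_n$ is local with limit $S$ for independent pairs with density $f(x)p(y|x)$, then $S_n(\mathcal X_n^*)\to S$ in law.*

Next we fix the time of observation instead of the number of pairs. Suppose the sequence is stationary with law $\mu$, and that $p>0$ on $\mathbb R^2$. Assume condition $G_2$ of [13]: the norm $|T^r|_2$ of some power of the transition operator, on the centered functions in $L^2(\mu)$, is less than one. Let $n(N)+1$ be the number of visits to $W$ before time $N$. Then

$$n(N)=N\mu(W)+O_P(N^{1/2}).$$

The operator $1_{W^c}T^r1_{W^c}$ has norm at most $\mu(W^c)+|T^r|_2$, which is less than one for large $r$. Hence the durations $\tau_j=t_j-t_{j-1}$ have geometric tails.

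Given the first $n$ steps, $t_0,\tau_1,\dots,\tau_{n+1}$ are independent. For $j\le n$ the conditional law of $\tau_j$ depends only on $e_j$. Put

$$g(e)=E(\tau_j|e_j=e),\qquad\rho(y)=E(\tau_{j+1}|Y_j=y).$$

By Kac's formula $\nu g=1/\mu(W)$. Let $\chi$ be the centered normal density with variance $\int\operatorname{var}(\tau_j|e_j=e)\,\nu(de)$.

Because $p>0$, there is a set of steps of positive measure on which the durations $2$ and $3$ both have conditional probability bounded below. Outside an event of probability $O(1/n)$, a fixed positive fraction of the steps lies in this set. The conditional characteristic function of $t_n$ then has modulus at most $e^{-nu^2/K}$ for $|u|\le\pi$. Lindeberg's condition holds by the ergodic theorem.

Fourier inversion now gives a conditional local limit theorem for $t_n$. Outside the same event it also gives the bound $Kn^{-1/2}$ for the point probabilities. Since

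$$\{n(N)=n\}=\bigcup_{r\ge1}\{t_n=N-r,\ \tau_{n+1}\ge r\},$$

we obtain, in $L^1$ and uniformly in $N$,

$$n^{1/2}P(n(N)=n\mid e_1,\dots,e_n)=\rho(Y_n)\,\chi\big(n^{-1/2}(N-n\nu g)-G_n^0g\big)+o(1). \tag{18}$$

Multiply (18) by the indicator of an event determined by the first $n$ steps and $V_1,\dots,V_n$, whose probability tends to zero. The expectation tends to zero. By (17), the same is true if we multiply instead by $\varphi(S_n(\mathcal X_n^*))-E\varphi(S)$. In both cases the convergence is uniform for $|n-N\mu(W)|\le RN^{1/2}$. Summing over these $n$ and letting $R\to\infty$, we reach the following.

**Theorem 4.** *Let the sequence be stationary, with an everywhere positive transition density, and let it satisfy conditions $C$ and $G_2$. Then $\sup_y|\psi_{n(N)}(y)-y|=O_P(N^{-1/2})$. If $P(\mathcal Z_n\in B_n)\to0$, then $P(\mathcal X^*_{n(N)}\in B_{n(N)})\to0$. If $S_n$ is local with limit $S$, then $S_{n(N)}(\mathcal X^*_{n(N)})\to S$ in law.*

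To apply these theorems to the observed lag plot $\mathcal X_n$, one has to see that $\psi_n$ does not matter. For a statistic that uses the ordinates only through their ranks there is nothing to check.

Regression estimates are nearly as simple. Consider kernel averages with nonnegative weights, nearest neighbor averages, local quantiles, or isotonic least squares. None of them moves by more than $\epsilon$ when the responses move by at most $\epsilon$. So $\psi_n$ changes them by $O_P(n^{-1/2})$ uniformly. Their rates in probability and their local limit laws, on any scale larger than $n^{-1/2}$, carry over to autoregression.

The results have content even for an independent sequence. After the probability transformation $c=1$, so $\Delta=0$ and $\kappa=1$. Lemma 4 and (16) give the following.

**Corollary 1.** *Let $X_0,\dots,X_n$ be independent with a common continuous distribution. The rank permutation of the pairs $(X_{t-1},X_t)$ has a density, with respect to the uniform law, that is bounded in $L^2$. After $k$ pairs are removed at random, with $k\to\infty$ and $k=o(n)$, the rank permutation is asymptotically uniform in total variation. Every rank test of independence whose test function is stable has the same asymptotic level when applied to the lag plot.*

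We return to the estimates of [13]. Let $h$ be a twice continuously differentiable density on the plane with compact support. Let $b=n^{-s}$ with $0<s<\frac12$, and put

$$\hat f_n(x,y)=\frac1{nb^2}\sum_{(x',y')\in\mathcal X_n}h\Big(\frac{x-x'}b,\frac{y-y'}b\Big),\qquad\zeta_n=(nb^2)^{1/2}\,\frac{\hat f_n-f_b}{f^{1/2}}.$$

Here $f=f(x,y)$, and $f_b$ is the mean of the estimate for independent pairs. We regard $\zeta_n$ as a function on a closed rectangle in the interior of $W\times W$, in the original scale. Stars will denote the same quantities computed from $\mathcal X_n^*$.

For independent pairs, Bernstein's inequality and a union bound over a grid give three uniform estimates:

- a square of side $O(b)$ contains $O_P(nb^2)$ points;
- $\partial_y(\hat f_n-f_b)=O_P\{(\log n/nb^4)^{1/2}\}$;
- the empirical process of the abscissae oscillates by $O_P\{(b\log n)^{1/2}\}$ on intervals of length $O(b)$.

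By Theorem 1 all three hold for $\mathcal X_n^*$. The third applies therefore to $B_n^0$, and it applies to $B_n$ directly.

By (12), the ordinates within $O(b)$ of $y$ are thus all shifted by one amount $d(y)=O_P(n^{-1/2})$, up to errors $O_P\{(b\log n/n)^{1/2}\}$. Hence, uniformly,

$$\hat f_n(x,y)=\hat f_n^*(x,y+d(y))+O_P\{(\log n/nb)^{1/2}\}.$$

Using the derivative bound and the boundedness of $\partial_yf_b$, we get

$$\sup|\zeta_n-\zeta_n^*|=O_P\{(b\log n)^{1/2}+(\log n/nb^2)^{1/2}\}. \tag{19}$$

Locality is checked in the same way. A change of one pair alters $\zeta_n$ by $O\{(nb^2)^{-1/2}\}$. Under a maximal coupling of independent samples from $f$ and $(1+n^{-1/2}g)f$, each square of side $O(b)$ holds $O_P(n^{1/2}b^2+\log n)$ unmatched points, uniformly. So the two fields differ by $O_P\{b+(nb^2)^{-1/2}\log n\}$. All these errors, and (19), are bounded by negative powers of $n$. Theorems 3 and 4 now give the following.

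**Corollary 2.** *Assume condition $C$, with $h$ and $b$ as above. Let $F_n$ be functionals with values in a fixed Euclidean space, whose Lipschitz constants for the supremum norm grow at most like a power of $\log n$. If $F_n(\zeta_n)$ has a limit law for independent pairs, it has the same limit law for the lag plot $\mathcal X_n$. Under the hypotheses of Theorem 4 one may take $n=n(N)$.*

Evaluation at finitely many points gives the asymptotic normality found in [13]. The normalized supremum gives the law of the maximal deviation, whenever that law holds for independent pairs (see [14]).

We close with three remarks on the sharpness of the results. In each, $W$ is the whole state space.

First, the order $n^{-1/2}$ in Theorem 1 cannot be reduced. The two coordinate means of a lag plot differ by $O(1/n)$. For independent pairs their difference is of exact order $n^{-1/2}$.

Second, stability cannot be omitted from Corollary 1, nor can one take $k=0$ there. Count the pairs whose two ranks coincide. For independent pairs the count is asymptotically Poisson with mean one. In the lag plot, apart from the end terms, a coincidence requires $X_{t-1}$ and $X_t$ to be neighbors in the ordered sample, lying between $X_0$ and $X_n$ and in the same order as they. The mean count tends to $\frac13$.

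Third, some smoothness is necessary. On $[0,1]$ let $p(y|x)=\frac32$ if $x$ and $y$ lie on the same side of $\frac12$, and let $p(y|x)=\frac12$ otherwise. For an integer $u$ with $|u-n/2|\le n^{0.6}$, look at the $\lfloor n^{1/3}\rfloor$ abscissa ranks on each side of $u$. Call $u$ an abscissa break if the proportion of these pairs with ordinate rank at most $u$ exceeds $0.6$ on the left and is below $0.4$ on the right. Define ordinate breaks symmetrically.

Given their sides, the $X_t$ are independent and uniform in their halves. So in the lag plot the number of abscissae below $\frac12$ is a break of both kinds, with probability tending to one. For independent pairs, Hoeffding's inequality places every break within $n^{1/3}$ of the number of abscissae, or of ordinates, below $\frac12$. These two numbers differ by order $n^{1/2}$. The two rank permutations are thus asymptotically singular, and no increasing change of scale can give contiguity.

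Vector-valued sequences, blocks of three or more consecutive values, and transitions that start outside a compact interval are not treated here.
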